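# Domain Invariance and Diversity Multiply: Sharp Bounds on Spurious Invariant Features under Independent Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature is spuriously invariant if it depends on style although its distribution agrees on all training domains. Wang et al. (2026) argue that distribution alignment leaves such features in place and that domain augmentation removes them, but their bound does not say how much is removed. We determine this amount when each of $m$ augmented domains is obtained by independently restyling the same $N$ inputs. No assumption is made on the data distribution or on the form of the augmentation.

Say that an encoder has resolution $k$ if no feature value is shared by more than $N/k$ source inputs. In a class of log-cardinality $\mathcal C$, with high probability, every exactly aligned encoder of resolution $k$ changes its output under restyling with probability at most
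$$(2+o(1))\,\frac{\mathcal C}{mk\log(N/k)}\qquad(N/k,\ \mathcal C\to\infty).$$
Over an explicit range of $\mathcal C$, this is minimax optimal, including the constant, among learners that do not see which inputs correspond. For identically distributed augmentations and networks with $p$ parameters, piecewise polynomial activations and quantized outputs, the bound becomes $\lfloor 2p/m\rfloor/k$ as $N\to\infty$.

We also prove a stable version for optimal transport in any separable metric space. It yields a risk bound for targets whose style law has bounded density relative to an augmentation that is skipped with positive probability. The main tool is a dimension-free anti-concentration inequality for histograms.

**Keywords:** Domain generalization, Spurious invariant features, Domain augmentation, Optimal transport, Minimax bounds

## 1. Introduction

A model trained on a few domains may rely on colour, texture or background, and fail when these change. Domain generalization seeks to prevent this without data from the test domain. One family of methods makes the feature distributions of the training domains agree (Ganin et al., 2016; Zhou et al., 2021). Another creates additional domains by restyling the training inputs (Xu et al., 2021; Zhou et al., 2024).

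Wang et al. (2026) analyze the two families together. They divide features into domain-invariant, spurious invariant and domain-variant ones. Alignment removes the third kind, and augmentation is meant to expose the second. They conclude that the methods are complementary, and support this by combining MixStyle with optimal transport. Their analysis leaves the central quantitative question open: *after augmentation and alignment, how much dependence on style can a nonlinear encoder retain?*

A divergence between expected feature distributions cannot answer this question in general, since an encoder can change its output on many inputs and preserve its output law. Our starting point is a detail in the definition of augmentation given by Wang et al.: each training input is mapped to exactly one new input. An invariant encoder therefore reproduces its *empirical* feature distribution exactly, whereas that of a style-dependent encoder fluctuates. Each feature value in each domain provides a separate test, and an encoder class must spend capacity to pass each test by chance. We compute this cost.

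Assuming that the same inputs are restyled independently, our contributions are as follows.

- We bound the style dependence of every exactly aligned encoder. The number of domains and the resolution of alignment enter through their product (Theorem 2).
- We prove a version for approximate alignment by optimal transport (Theorem 3). It gives a risk bound for targets dominated by an augmentation that is sometimes skipped (Theorem 4).
- We prove a matching lower bound for learners without the correspondence between inputs. It identifies the minimax constant in an explicit asymptotic range (Theorem 5 and Corollary 1).
- For classes with growth function $O(n^p)$ and identically distributed domains, we show that $2p+1$ augmented domains remove style dependence as $N\to\infty$. At fixed resolution $k\ge2$, $2p-1$ domains need not do so (Theorem 6).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the upper bounds, Section 5 gives lower bounds and extensions, and Section 6 concludes. All proofs are in the appendices.

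## 2. Related Work

### 2.1 Domain-Invariant Representation Learning

Alignment alone does not guarantee transfer (Zhao et al., 2019). Measure-preserving maps are a known obstruction to identification by distribution matching; see Shrestha et al. (2026). Chen et al. (2022) obtain positive results for linear encoders in a Gaussian model with randomly perturbed covariances. Their argument already uses the idea that matching more feature dimensions imposes more constraints per domain.

For nonlinear encoders, Shrestha and Fu (2025) assume that every style-dependent event distinguishes some pair of domains. The bound of Ahuja et al. (2024) for general parametric encoders uses a number of domains proportional to a covering number of the parameter set. Our sampling model differs from these, so the results are not formally comparable. In our model a single augmented domain can suffice for a nonlinear class.

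### 2.2 Domain Augmentation

MixStyle (Zhou et al., 2024) and random convolutions (Xu et al., 2021) are standard ways of restyling inputs. Guarantees for augmentation often use a loss that compares two views of the same input (von Kügelgen et al., 2021; Yang et al., 2023). Alignment losses discard this correspondence, and our results measure what is lost by doing so.

### 2.3 Generalization Theory

Arjovsky et al. (2019) ask how many environments nonlinear invariant learning requires. Arjovsky (2021) gives a count of parameters divided by feature dimension, under a general-position assumption. Dwork et al. (2025) characterize the number of domains needed to predict well on most domains drawn from a meta-distribution. Jeong and Rothenhäusler (2024) model distribution shift by many small independent perturbations, a viewpoint close to ours.

That dependence can be detected from unordered samples is the subject of the broken sample problem (Bai and Hsing, 2005). Ding et al. (2021) exploit the unusual closeness of correlated empirical histograms for graph matching. We need this effect with exponentially small failure probability, uniformly over encoders. Our tools build on Fourier anti-concentration (Halász, 1977; Diakonikolas et al., 2016), information projection (Csiszár, 1975) and dual lower bounds for random matching (Ajtai et al., 1984).

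## 3. Preliminaries

### 3.1 Notations and Setup

Let $\mathcal X$ be the input space and $(\mathcal Z,\rho)$ a separable metric space with closed balls $B(z,r)$. Let $\mathcal F$ be a class of encoders $f:\mathcal X\to\mathcal Z$. We take $\mathcal F$ to be countable, or impose the usual measurability conventions. Logarithms are natural.

The growth function $\Pi(n)$ is the largest number of distinct restrictions of $\mathcal F$ to $n$ inputs. Consider a network with $p$ real parameters and piecewise polynomial activations, followed by an argmax or by rounding to a finite grid. It satisfies $\Pi(n)\le b_0n^p$, where $b_0$ depends only on the architecture and the grid (Warren, 1968; Goldberg and Jerrum, 1995).

Fix a source sample $x_1,\dots,x_N$ with empirical distribution $D_0$.

**Assumption 1 (Independent Augmentation)** *The augmented domains are*
$$D_s=\frac1N\sum_{i=1}^N\delta_{X_{s,i}},\qquad s=1,\dots,m,$$
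*where the $X_{s,i}$ are independent, with arbitrary laws $\nu_{s,i}$.*

**Remark.** We think of $X_{s,i}$ as a restyled copy of $x_i$. The assumption covers MixStyle and random convolutions when all their random choices are made independently for each input. The laws may differ between domains. Assumption 1 is in force throughout, except that Section 5.3 uses a more general form of $D_s$.

### 3.2 The Limitation of Existing Risk Bounds

The bound of Wang et al. (2026, Theorem 2) contains an invariance factor and a diversity factor. Their Theorem 4 states that augmentation does not increase the latter, but gives no rate in the number of domains. We keep their names and symbols for the two factors, define them differently, and do not use their theorems.

An example shows where a rate can come from. Each input has a content bit and a style bit. On the source sample the two bits agree, and exactly half of the inputs have value one. Augmentation replaces the style bit by a fair coin.

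Both bits have the same expected distribution in every domain. However, the content bit always has exactly $N/2$ ones, while the style bit does so with probability of order $N^{-1/2}$. A class containing about $N^{m/2}$ independent style bits can hide one of them from $m$ domains. We will show that, to leading order, style dependence cannot be hidden more cheaply.

## 4. Main Results

### 4.1 Resolution, Invariance and Diversity

Fix a scale $r\ge0$.

**Definition 1 (Resolution)** *The multiplicity and the resolution of $f$ are*
$$\kappa(f)=\max_{z\in\mathcal Z}\#\{i:f(x_i)\in B(z,r)\},\qquad k(f)=N/\kappa(f).$$

**Definition 2 (Domain Invariance Factor)** *An encoder is aligned if $f_\#D_s=f_\#D_0$ for all $s$. For $r>0$, let $\mathcal W$ be the optimal transport cost for the ground cost $\min\{\rho/r,1\}$, and put*
$$R_\Xi(f)=\frac1m\sum_{s=1}^m\mathcal W(f_\#D_s,f_\#D_0).$$

**Definition 3 (Domain Diversity Factor)** *With $X'_{s,i}$ an independent copy of $X_{s,i}$, put*
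$$R_\Phi(f)=\frac1{mN}\sum_{s,i}\Pr\big[\rho(f(X_{s,i}),f(X'_{s,i}))>r\big].$$
*The probability is over fresh draws, with $f$ held fixed.*

The learner can compute $k(f)$ and $R_\Xi(f)$ from the feature distributions. The quantity to be controlled is $R_\Phi(f)$.

At $r=0$ these definitions mirror the three feature types of Wang et al. An encoder is domain-variant if it is not aligned. An aligned encoder is spuriously invariant if $R_\Phi>0$ and invariant if $R_\Phi=0$.

### 4.2 A Sharp Bound under Exact Alignment

For $\kappa\ge1$, define the increasing function
$$a(\kappa)=2+\frac{2\kappa}{\log(1+\kappa/2)}.$$

**Theorem 1 (Anti-Concentration of Histograms)** *Let $Y_1,\dots,Y_N$ be independent elements of $\mathcal Z$, with independent copies $Y_i'$. Put $H=\sum_i\delta_{Y_i}$ and $\Delta=\sum_i\Pr[Y_i\ne Y_i']$.*

*(i) If the $Y_i$ take values in a finite set and $\Sigma$ is the covariance matrix of the count vector $H$, then for every $\omega$,*
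$$\Pr[H=\omega]\le\det(I+\Sigma/2)^{-1/2}.$$

*(ii) In general, if every atom of $\omega$ has mass at most $\kappa$, where $\kappa\ge1$, then*
$$\Pr[H=\omega]\le e^{-\Delta/a(\kappa)}.$$

*(iii) If in (ii) also $\Delta\ge(j+\beta)\kappa$ for an integer $j\ge0$ and some $\beta\in(0,1]$, then $\Pr[H=\omega]\le C_{j,\beta}\,\kappa^{-(j+1)/2}$.*

Appendix A contains the proof. Part (i) has no factor depending on the number of feature values. This is what allows $k$ to grow with $N$ without losing the sharp constant.

**Theorem 2 (Product Law)** *Let $r=0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every aligned $f\in\mathcal F$ satisfies*
$$R_\Phi(f)\le\frac{2L}{m\,k(f)\log(1+\kappa(f)/2)}+\frac{2L}{mN}.\tag{1}$$
*For a finite class, one may take $L=\log(|\mathcal F|/\delta)$. For any class and any fixed integer $M\ge5$, one may take*
$$L=\frac M{M-4}\log\frac{2\,\Pi((Mm+1)N)}\delta+M^2.$$

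Appendix B contains the proof.

**Remark.** If $\mathcal F$ contains an encoder of resolution $k$ that is unchanged by augmentation, that encoder is aligned. The learner may then return any aligned encoder of resolution at least $k$.

### 4.3 Optimal Transport Alignment and Target Domain Risk

The next theorem allows imperfect alignment. It needs no smoothness of the encoder and no bound on the dimension of $\mathcal Z$.

**Theorem 3 (Stable Product Law)** *There is a universal constant $C$ with the following property. Let $r>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_\Phi(f)\le C\Bigg(\underbrace{\sqrt{\kappa(f)}\,R_\Xi(f)}_{\text{term 1}}+\underbrace{\frac{\log\big(2\,\Pi((2m+1)N)/\delta\big)}{m\,k(f)}}_{\text{term 2}}\Bigg).\tag{2}$$

Appendix C contains the proof.

Term 1 is the dependence on style that is visible as misalignment. Its factor $\sqrt\kappa$ is necessary (Section 5.1). Term 2 is the dependence that the class can hide.

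When the source features are more than $2r$ apart, $\kappa=1$ and term 2 is capacity divided by $mN$. This is the usual rate for $mN$ explicitly paired examples, obtained here without the pairing.

To pass to unseen inputs and domains, we specify the targets.

**Assumption 2** *The pairs $(x_i,y_i)$ are i.i.d. from a source distribution $P$. The augmentation laws are $\nu_{s,i}=K_s(\cdot\mid x_i)$, for kernels with $K_s(\{x\}\mid x)\ge\tau>0$. A target domain $t$ draws $(x,y)\sim P$ and replaces $x$ by $\tilde x\sim Q(\cdot\mid x,y)$, where*
$$Q(\cdot\mid x,y)\le\frac\Lambda m\sum_sK_s(\cdot\mid x).$$

**Remark.** The number $\tau$ is the probability of skipping the augmentation. The target may choose styles adversarially, using the label.

For a classifier $h$ on $\mathcal Z$, let $\varepsilon_t(h,f)=\Pr[h(f(\tilde x))\ne y]$. Let $\varepsilon_P^r(h,f)$ be the source probability that $h(z)\ne y$ for some $z\in B(f(x),r)$. At $r=0$ this is the ordinary source risk.

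**Theorem 4 (Target Domain Risk)** *Under Assumption 2, for fixed $r\ge0$, with probability at least $1-\delta$, all $f\in\mathcal F$, all $h$ and all targets $t$ satisfy*
$$\varepsilon_t(h,f)\le\varepsilon_P^r(h,f)+\frac{2\Lambda}\tau R_\Phi(f)+\frac{4\Lambda}N\log\frac{8\,\Pi(4N)}\delta.\tag{3}$$

Appendix D contains the proof.

Substituting (1) or (2) into (3) gives a bound, valid with probability $1-2\delta$, in which the target appears only through $\Lambda$. The source risk is not multiplied by $\Lambda$.

**Conclusion 1** *Under independent augmentation, the style dependence that alignment fails to detect is at most of order capacity divided by $mk$. Augmentation supplies the factor $m$, and the resolution of alignment supplies the factor $k$.*

## 5. Theoretical Extensions

### 5.1 The Minimax Lower Bound

Take $r=0$. An *unpaired learner* knows $\mathcal F$, the source sample and a family of possible augmentation laws. It observes the measures $D_1,\dots,D_m$, without labels or the indices $i$, and returns $\hat f\in\mathcal F$. A law is *realizable* if some $f^*\in\mathcal F$ satisfies $f^*(X_{s,i})=f^*(x_i)$ almost surely for all $s,i$.

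**Theorem 5** *Let $k,\kappa,m,j$ be positive integers with $j\le k/2$. Let $N=k\kappa$ and $\gamma\ge1$. There are a source sample, a class of encoders of resolution $k$ with*
$$\log|\mathcal F|\le j\Big(\frac m2\log(4\kappa)+\log(2\gamma)\Big),$$
*and a finite family of realizable laws such that, on average over the family:*

*(i) every unpaired learner has $\mathbb E R_\Phi(\hat f)\ge(1-\gamma^{-1})\,j/k$;*

*(ii) every rule built from the same observations, in $\mathcal F$ or not, mispredicts $f^*$ on a fresh augmentation of a uniformly chosen source input with probability at least $(1-\gamma^{-1/2})\,j/k$.*

Let $V$ be the minimax value of $\mathbb ER_\Phi(\hat f)$ over unpaired learners, maximized over source samples, classes and families of realizable laws. The classes are required to satisfy $\log|\mathcal F|\le\mathcal C$ and to consist of encoders of resolution at least $k$.

**Corollary 1** *Let $N=k\kappa$ with $k,\kappa$ integers, and suppose that*
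$$2m\log(4\kappa)\le\mathcal C\le\frac{mk}4\log(4\kappa).$$
*Then $V\asymp\mathcal C/(mk\log(4\kappa))$, with universal constants. If also $\kappa\to\infty$ and $\mathcal C/(m\log\kappa)\to\infty$, then*
$$V=(2+o(1))\,\frac{\mathcal C}{mk\log\kappa}.$$

Appendix E contains both proofs.

**Remark.** Term 1 of (2) is also sharp. Use the discrete metric and $r=1/2$. Split the sample into $k/2$ blocks, each divided evenly between two feature values of its own. Let augmentation choose between those two values at random. For this single encoder, $R_\Phi=1/2$ and $\mathbb ER_\Xi\le(8\kappa)^{-1/2}$, while term 2 vanishes as $k\to\infty$.

### 5.2 Each Parameter Can Defeat Two Constraints

Counting equations suggests that $p$ parameters can satisfy $p$ alignment constraints. In our setting the correct number is about $2p$.

**Theorem 6** *Let $r=0$, fix positive integers $p,m,k$, and let $\nu_{s,i}$ not depend on $s$.*

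*(i) Suppose that $\Pi(n)\le b_0n^p$ for all $n\ge1$, and fix $\beta>0$. The probability that some aligned $f$ with $k(f)\ge k$ has*
$$R_\Phi(f)\ge\frac{\lfloor2p/m\rfloor+\beta}k$$
*is $O(N^{-1/2})$, uniformly in the source sample and the augmentation laws.*

*(ii) Let $j$ be a positive integer with $j<2p/m$ and $j\le k/2$, and let $\delta>0$. There is a class, independent of $N$, with $\Pi(n)=O(n^p)$ and the following property. For every $N$ divisible by $pk$, there are a source sample and augmentation laws under which, with probability at least $1-\delta$, some aligned encoder of resolution $k$ has $R_\Phi=j/k$.*

Appendix F contains the proof.

For $k\ge4p/m$, the two parts agree exactly unless $m$ divides $2p$, when they differ by $1/k$. Part (ii) also shows that more inputs cannot replace more domains or finer alignment.

The factor two arises because moving a threshold across the sample makes the counts perform a random walk. The same threshold governs which points are hit by multiparameter Brownian motion (Orey and Pruitt, 1973).

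### 5.3 Randomly Perturbed Population Domains

The product law also gives a smoothed analysis of arbitrary population domains. Let $D_0,P_1,\dots,P_m$ be any distributions on $\mathcal X$. For $\eta\in(0,1]$ and independent $X_{s,i}$, put
$$D_s=(1-\eta)P_s+\frac\eta N\sum_{i=1}^N\delta_{X_{s,i}}.$$
Define $R_\Xi$ and $R_\Phi$ as before.

**Theorem 7** *Let $\mathcal F$ be finite, $r>0$ and $1\le k\le N/\eta$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $\sup_zf_\#D_0(B(z,r))\le1/k$ satisfies*
$$R_\Phi(f)\le\frac C\eta\left(\sqrt{\frac N{\eta k}}\;R_\Xi(f)+\frac{\log(2|\mathcal F|/\delta)}{mk}\right).$$

Appendix C contains the proof.

### 5.4 Discussion: The Role of the Assumptions

Independence across inputs cannot simply be dropped. If augmentation swaps two inputs with probability one half, every encoder stays aligned, whatever its dependence on style.

The upper bounds on $R_\Phi$ do not use the fact that the domains share their inputs. Sharing is what makes their hypotheses attainable. Bound (2) is informative only when $R_\Xi$ is well below $\kappa^{-1/2}$, the sampling noise between balanced histograms of independent samples. An invariant encoder falls below this level when it sees the same contents in each domain.

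## 6. Conclusion

For independently restyled copies of one sample, we have determined how much spurious invariance survives alignment. The answer is governed by capacity divided by the product of the number of domains and the resolution. This makes quantitative the complementarity proposed by Wang et al. (2026).

The results suggest two design choices:

- **Shared inputs.** Align a sample with its own augmentations, and draw styles separately for each input.
- **High resolution.** Align a layer that still distinguishes many inputs. A layer that has collapsed to the class labels has resolution at most the number of classes.

The analysis has the following limitations:

- **Scope.** The risk bound covers only targets dominated by the augmentation. The lower bound concerns unpaired, unlabelled domains.
- **Capacity and computation.** The bounds are vacuous for sufficiently large classes, and we give no efficient method for finding an aligned encoder.
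- **Constants.** The sharp constant is proved only for exact alignment. The boundary case $mj=2p$ of Theorem 6 remains open.

## Appendix A. Proof of Theorem 1

**Proof** We proceed in four steps.

**(1) A one-dimensional integral.** Let $I_0(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\theta}d\theta$ and $\psi=I_0'/I_0$. Bessel's equation gives $\psi'=1-\psi/x-\psi^2$, and $\psi(x)=x/2+O(x^3)$ near zero. For $g_c(x)=x/(x+c)$,
$$g_c'-\Big(1-\frac{g_c}x-g_c^2\Big)=\frac{2c-c^2+(1-2c)x}{(x+c)^2}.$$
For $x>0$, this is negative when $c=2$ and positive when $c=1/2$. We have $g_2<\psi<g_{1/2}$ for small $x>0$, and these signs exclude a first crossing. Hence
$$\frac x{x+2}\le\psi(x)\le1-\frac1{2x+1}.$$
Let $0\le R\le d$. Integrating the upper bound over $[0,d]$ and the lower bound over $[R,d]$ gives
$$e^{-d}I_0(R)\le(1+2d)^{-1/2}\exp\Big(-\frac{d^2-R^2}{2(d+2)}\Big).\tag{4}$$

**(2) Eliminating one feature value.** For symmetric nonnegative weights $w_{bc}$ on $J$ vertices, let $\Sigma_w$ be the graph Laplacian and put
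$$Z(w)=\int_{[0,2\pi]^J}\exp\Big(-\sum_{b<c}w_{bc}\big(1-\cos(\theta_b-\theta_c)\big)\Big)\frac{d\theta}{(2\pi)^J}.$$
We prove $Z(w)\le\det(I+\Sigma_w/2)^{-1/2}$ by induction on $J$. Both sides equal one for $J=1$.

For $b<J$ write $u_b=w_{bJ}$, and let $d=\sum_bu_b$. Integrating the factors involving $\theta_J$ gives $e^{-d}I_0(R)$, where $R=|\sum_bu_be^{\mathrm i\theta_b}|$. Moreover,
$$d^2-R^2=2\sum_{b<c<J}u_bu_c\big(1-\cos(\theta_b-\theta_c)\big).$$
By (4),
$$Z(w)\le(1+2d)^{-1/2}Z(w'),\qquad w'_{bc}=w_{bc}+\frac{u_bu_c}{d+2}.$$

Taking the Schur complement at vertex $J$ gives
$$\det(I+\Sigma_w/2)=\Big(1+\frac d2\Big)\det\Big(I+\Sigma_{w'}/2+\frac{\operatorname{diag}(u)}{d+2}\Big).$$
For $A\succeq I$ and $E\succeq0$, we have $\det(A+E)\le\det(A)e^{\operatorname{tr}E}$. Also $e^x\le1+2x$ on $[0,1]$, so $(1+d/2)e^{d/(d+2)}\le1+2d$. Therefore
$$\det(I+\Sigma_w/2)\le(1+2d)\det(I+\Sigma_{w'}/2),$$
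which completes the induction.

**(3) Proof of (i).** Put $p_{ib}=\Pr[Y_i=b]$ and $\varphi_i(\theta)=\sum_bp_{ib}e^{\mathrm i\theta_b}$. Then
$$|\varphi_i|\le e^{(|\varphi_i|^2-1)/2}=\exp\Big(-\sum_{b<c}p_{ib}p_{ic}\big(1-\cos(\theta_b-\theta_c)\big)\Big).$$
Fourier inversion gives $\Pr[H=\omega]\le Z(w)$ with $w_{bc}=\sum_ip_{ib}p_{ic}$. The covariance matrix $\Sigma=\sum_i(\operatorname{diag}p_i-p_ip_i^\top)$ equals $\Sigma_w$, so (i) follows.

**(4) Proof of (ii) and (iii).** We may assume $\Pr[H=\omega]>0$. Let $p_i$ be the law of $Y_i$. Minimize $\sum_i\mathrm{KL}(q_i\|p_i)$ over probability measures $q_i\ll p_i$ with $\sum_iq_i=\omega$. These measures live on the finite support of $\omega$ and form a nonempty compact polytope. Let $q$ be a minimizer and $G$ the minimum.

Take any outcome $y$ of positive probability with histogram $\omega$. The point masses $(\delta_{y_i})$ are feasible. If some $q_i(y_i)$ were zero, the derivative of the objective from $q$ towards these point masses would be $-\infty$. Hence all $q_i(y_i)$ are positive, and optimality gives
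$$\sum_i\log\frac{q_i(y_i)}{p_i(y_i)}-G\ge0.$$
Summing over $y$ and applying (i) to $q$, we obtain
$$-\log\Pr[H=\omega]\ge G+\tfrac12\log\det(I+\Sigma_q/2).\tag{5}$$
Here $\Sigma_q$ is the covariance under $q$. It satisfies $\Sigma_q\preceq\operatorname{diag}(\omega)\preceq\kappa I$, and its trace $\Delta_q$ is the value of $\Delta$ under $q$.

For any event $E$ and laws $P,Q$,
$$\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\|P).$$
Apply this to $p_i\otimes p_i$, $q_i\otimes q_i$ and the event that the two coordinates differ. The triangle inequality in $\mathbb R^N$ gives
$$\sqrt\Delta\le\sqrt{\Delta_q}+\sqrt{2G}.\tag{6}$$

Put $a_0=a(\kappa)-2$. By concavity of $\log(1+x/2)$ on $[0,\kappa]$, the right side of (5) is at least $G+\Delta_q/a_0$. By (6) and Cauchy–Schwarz, $\Delta\le(a_0+2)(\Delta_q/a_0+G)$. This proves (ii).

For (iii), suppose first that $\Delta_q<(j+\beta/2)\kappa$. Then (6) gives $G\ge c_{j,\beta}\kappa$ with $c_{j,\beta}>0$, which suffices. Otherwise, decrease the eigenvalues of $\Sigma_q$ until their sum is $(j+\beta/2)\kappa$. A concave function on a polytope is minimized at a vertex, so
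$$\det(I+\Sigma_q/2)\ge(1+\kappa/2)^j(1+\beta\kappa/4).$$
Now (5) gives (iii). ∎

## Appendix B. Proof of Theorem 2

**Proof** Write $\Delta(f)=mNR_\Phi(f)$. Inequality (1) says that $\Delta(f)\le a(\kappa(f))L$. Apply Theorem 1(ii) in each domain, with $\omega=Nf_\#D_0$. By independence,
$$\Pr[f\text{ is aligned}]\le e^{-\Delta(f)/a(\kappa(f))}.\tag{7}$$
A union bound proves the finite case.

For a general class we use the ghost-sample method with several ghosts. For each $(s,i)$, draw $M$ independent points from $\nu_{s,i}$ and select one uniformly to be $X_{s,i}$. Let $\hat\Delta(f)$ be $\Delta(f)$ computed with each $\nu_{s,i}$ replaced by the empirical law of its $M$ points.

Conditional on all these points, Assumption 1 holds with the empirical laws. The class has at most $\Pi((Mm+1)N)$ restrictions to them and the source sample. Put $L_0=\log(2\Pi((Mm+1)N)/\delta)$. By (7),
$$\Pr\big[\text{some aligned }f\text{ has }\hat\Delta(f)>a(\kappa(f))L_0\big]\le\delta/2.\tag{8}$$

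Now condition instead on the selected sample, and suppose that an aligned $f$ violates (1). Then $\Delta(f)>2M^2$. The unselected points are independent of this $f$.

For each $(s,i)$, take the fraction of pairs of unselected draws on which $f$ disagrees, and let $U$ be the sum of these fractions. Its summands are independent and lie in $[0,1]$. Thus $\mathbb EU=\Delta(f)$ and $\operatorname{Var}U\le\Delta(f)$.

By Chebyshev's inequality, $U\ge(1-1/M)\Delta(f)$ except with probability at most $M^2/\Delta(f)<1/2$. In that case,
$$\hat\Delta(f)\ge\Big(1-\frac1M\Big)\Big(1-\frac2M\Big)U\ge\Big(1-\frac4M\Big)\Delta(f).\tag{9}$$
The right side exceeds $a(\kappa(f))L_0$. Hence the probability of a violation is at most twice the probability in (8). ∎

## Appendix C. Proofs of Theorems 3 and 7

We use $\mathcal W$ for any two finite measures of equal mass. If $g$ is 1-Lipschitz for the ground cost, then $\mathcal W(\alpha,\omega)\ge\int g\,d(\alpha-\omega)$.

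**Lemma 1** *Let $\kappa\ge1$, and suppose that $\omega(B(z,r))\le\kappa$ for all $z$. Let $(u_i,v_i)$, $i\le n$, be pairs with $\rho(u_i,v_i)>r/2$. Choose $Z_i$ uniformly from each pair, independently. Let $\alpha=\alpha_0+\sum_i\delta_{Z_i}$ have the same mass as $\omega$, where $\alpha_0\ge0$ is fixed. Then*
$$\mathbb E\,\mathcal W(\alpha,\omega)\ge c_0n/\sqrt\kappa,\qquad c_0=1/640.$$

**Proof** Assume $n\ge1$ and rescale so that $r=1$. Let $\mu=\sum_i(\delta_{u_i}+\delta_{v_i})$. Call an endpoint $x$ heavy if $\mu(B(x,1/4))>8\kappa$, and light otherwise. Let $A$ be the set of heavy endpoints.

*Case 1: $\mu(A)\ge n$.* Put $g(z)=(1/4-\rho(z,A))_+$. Every $z$ with $g(z)>0$ has $\mu(B(z,1/2))>8\kappa$. Therefore
$$8\kappa\,\omega(g>0)\le\int\mu(B(z,1/2))\,d\omega(z)=\int\omega(B(x,1/2))\,d\mu(x)\le2n\kappa.$$
It follows that $\int g\,d\omega\le n/16$. Since $\mathbb E\int g\,d\alpha\ge\mu(A)/8\ge n/8$, we get $\mathbb E\mathcal W\ge n/16$.

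*Case 2: the light endpoints have $\mu$-mass at least $n$.* For each light $x$, choose $t_x\in\{4^{-1},4^{-2},\dots\}$ to maximize $t/\sqrt{\mu(B(x,t))}$. The maximum exists because $\mu(B(x,t))\ge1$. Write $\mu_x=\mu(B(x,t_x))$. Comparison with $t=1/4$ and with $t=t_x/4$ gives
$$\frac{t_x}{\sqrt{\mu_x}}\ge\frac1{4\sqrt{8\kappa}},\qquad\mu(B(x,t_x/4))\ge\frac{\mu_x}{16}.\tag{10}$$

Process the light endpoints in decreasing order of $t_x$. Select $x$ unless it lies in $B(y,t_y)$ for a previously selected $y$. The selected balls cover the light endpoints, so $\sum_x\mu_x\ge n$, where sums now run over selected points. Distinct selected points satisfy $\rho(x,y)>\max\{t_x,t_y\}$.

The functions $g_x(z)=(t_x/2-\rho(z,x))_+$ have disjoint supports and are bounded by $1/8$. If $g_x(z)>0$ and $g_y(z')>0$ with $x\ne y$, the triangle inequality gives $g_x(z)+g_y(z')\le\rho(z,z')$. Hence every signed sum $\sum_x\pm g_x$ is 1-Lipschitz for the ground cost, and
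$$\mathcal W(\alpha,\omega)\ge\sum_x\Big|\int g_x\,d(\alpha-\omega)\Big|.$$

Each integral equals a constant plus $\frac12\sum_i\epsilon_i(g_x(u_i)-g_x(v_i))$, with independent uniform signs $\epsilon_i$. The support of $g_x$ contains at most one endpoint of each pair. By (10), at least $\mu_x/16$ of the differences have absolute value at least $t_x/4$.

Adding a constant cannot decrease the expected absolute value of a symmetric variable. Khintchine's inequality, $\mathbb E|\sum_i\epsilon_ib_i|\ge\|b\|_2/\sqrt3$, therefore gives
$$\mathbb E\,\mathcal W\ge\sum_x\frac{t_x\sqrt{\mu_x}}{32\sqrt3}\ge\sum_x\frac{\mu_x}{128\sqrt{24\kappa}}\ge\frac n{640\sqrt\kappa}.\qquad∎$$

**Proof of Theorem 3** Put $L=\log(2\Pi((2m+1)N)/\delta)$ and $S(f)=mNR_\Xi(f)$. Draw a ghost copy $X'_{s,i}$ of each $X_{s,i}$. Call a pair far if its two features are more than $r/2$ apart, and let $n(f)$ count the far pairs.

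Condition on the unordered pairs, so that independent fair coins determine the real sample. Fix a restriction of $f$ to the pairs and the source sample. This fixes $n=n(f)$ and $\kappa=\kappa(f)$. Condition also on the coins of the pairs that are not far.

Lemma 1, applied in each domain with $\omega=Nf_\#D_0$, gives $\mathbb ES\ge c_0n/\sqrt\kappa$. Each of the $n$ remaining coins changes $S$ by at most one. For $n\ge1$, the bounded differences inequality $\Pr[S\le\mathbb ES-u]\le e^{-2u^2/n}$ (McDiarmid, 1989) yields
$$\Pr\Big[S\le\frac{c_0n}{2\sqrt\kappa}\Big]\le\exp\Big(-\frac{c_0^2n}{2\kappa}\Big).$$
Average over the other coins, and take a union bound over the restrictions with $n>2\kappa L/c_0^2$. With probability at least $1-\delta/2$, every $f$ satisfies
$$n(f)\le\Theta(f):=\frac2{c_0}\sqrt{\kappa(f)}\,S(f)+\frac2{c_0^2}\kappa(f)L.\tag{11}$$

Now condition on the real sample, and suppose that some $f$ has $\Delta(f):=mNR_\Phi(f)>4\Theta(f)$. In particular, $\Delta(f)>16$. For any fixed $z$ and i.i.d. $Y,Y'$,
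$$\Pr[\rho(Y,Y')>r]\le2\Pr[\rho(Y,z)>r/2].$$
Thus $n(f)$ is a sum of independent Bernoulli variables with mean at least $\Delta(f)/2>8$. By Chebyshev's inequality, $n(f)\ge\Delta(f)/4>\Theta(f)$ with probability at least $1/2$.

Comparing with (11), such an $f$ exists with probability at most $\delta$. Dividing by $mN$ proves (2) with $C=8/c_0^2$. ∎

**Proof of Theorem 7** Repeat the preceding proof with all measures multiplied by $N/\eta$, and include the contribution of $P_s$ in $\alpha_0$. Take $\kappa=N/(\eta k)$, $S=mNR_\Xi/\eta$ and $L=\log(2|\mathcal F|/\delta)$. The union bound now runs over the encoders themselves. The resulting inequality $mNR_\Phi\le C(\sqrt\kappa\,S+\kappa L)$ is the claim. ∎

## Appendix D. Proof of Theorem 4

**Proof** Put $\bar K=m^{-1}\sum_sK_s$ and $E_f=\{(x,x'):\rho(f(x),f(x'))>r\}$. Let $e(f)$ be the probability of $E_f$ when $x$ is drawn from the source and $x'\sim\bar K(\cdot\mid x)$.

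A target error requires either $(x,\tilde x)\in E_f$ or an error of $h$ within $B(f(x),r)$. Hence
$$\varepsilon_t(h,f)\le\varepsilon_P^r(h,f)+\Lambda e(f).$$

Draw auxiliary points $x_i'\sim\bar K(\cdot\mid x_i)$. Let $\hat e(f)$ be the frequency of $E_f$ on the pairs $(x_i,x_i')$, and let $\bar e(f)$ be its conditional mean given the source sample. In Definition 3, either of the two independent draws equals $x_i$ with probability at least $\tau$. Therefore $R_\Phi(f)\ge2\tau\bar e(f)$.

The sets $E_f$ have at most $\Pi(4N)$ traces on $2N$ pairs. The relative deviation bound of Anthony and Shawe-Taylor (1993) then states that
$$\Pr\big[\exists f:\ e(f)-\hat e(f)>u\sqrt{e(f)}\big]\le4\,\Pi(4N)\exp(-Nu^2/4).$$
Take $u^2=(4/N)\log(8\Pi(4N)/\delta)$. With probability at least $1-\delta/2$, every $f$ satisfies $e(f)\le2\hat e(f)+u^2$.

Suppose the source sample admits an $f$ with $e(f)>4\bar e(f)+u^2$. By Markov's inequality, that $f$ has $\hat e(f)\le2\bar e(f)$ with conditional probability at least $1/2$, and then it violates the preceding bound. Such source samples therefore have probability at most $\delta$. For all other samples, $e(f)\le2R_\Phi(f)/\tau+u^2$ for every $f$, which proves (3). ∎

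## Appendix E. Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5** Let $T=\lceil\gamma(4\kappa)^{m/2}\rceil$. Form $j$ blocks of $2\kappa$ inputs. An input of block $b$ is a pair $(b,\sigma)$ with $\sigma\in\{0,1\}^T$. In the source sample, half of each block has all bits zero and half has all bits one. The remaining inputs form $k-2j$ groups of size $\kappa$. They are never altered, and every encoder gives each group its own feature value.

For $c\in\{1,\dots,T\}^j$, define $f_c(b,\sigma)=(b,\sigma_{c_b})$. These $T^j$ encoders have resolution $k$, and their number satisfies the stated bound.

The augmentation indexed by $c^*$ keeps bit $c_b^*$ in block $b$ and replaces the other bits by independent fair coins. It is realizable, with $f^*=f_{c^*}$, and
$$R_\Phi(f_c)=\#\{b:c_b\ne c_b^*\}/k.$$

Choose $c^*$ uniformly. Observing $D_s$ is equivalent to observing each block in a uniformly random order, as a $2\kappa\times T$ array. Column $c_b^*$ is uniform among balanced vectors, and the other columns are independent and uniform.

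Consequently, the posterior law of $c_b^*$ is uniform on the set $A_b$ of columns that are balanced in all $m$ domains. We have
$$|A_b|\sim1+\mathrm{Bin}(T-1,q^m),\qquad q=\binom{2\kappa}\kappa4^{-\kappa}\ge\frac1{2\sqrt\kappa}.$$
Hence
$$\mathbb E\frac1{|A_b|}=\frac{1-(1-q^m)^T}{Tq^m}\le\frac1\gamma.$$
No learner identifies $c_b^*$ with probability above $1/\gamma$, which proves (i).

For (ii), a fresh input from block $b$ has $\sigma$ uniform on the cube, independently of $c^*$ and the data. Write the bits as signs. By Cauchy–Schwarz, the posterior correlation of any prediction with $\sigma_{c_b^*}$ is at most
$$\Big\|\frac1{|A_b|}\sum_{c\in A_b}\sigma_c\Big\|_{L^2}=|A_b|^{-1/2}.$$
By Jensen's inequality, the error on this block is at least $(1-\gamma^{-1/2})/2$. The blocks have total mass $2j/k$, which proves (ii). ∎

**Proof of Corollary 1** For the upper bound, return any aligned encoder. Integrating the tail bound of Theorem 2 gives $V\le a(\kappa)(\mathcal C+1)/(mN)$.

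For the lower bound, apply Theorem 5 with
$$j=\left\lfloor\frac{\mathcal C}{\frac m2\log(4\kappa)+\log(2\gamma)}\right\rfloor\le\frac k2.$$
For $\gamma=2$, the assumed range gives $j\ge1$ and $j\ge\mathcal C/(3m\log(4\kappa))$. This proves the first claim. For $\gamma=\log\kappa$, the asymptotic assumptions give $j=(2+o(1))\mathcal C/(m\log\kappa)$. Since $a(\kappa)=(2+o(1))\kappa/\log\kappa$, the second claim follows. ∎

## Appendix F. Proof of Theorem 6

**Proof of (i)** We may assume $\beta\le1$. Put $j=\lfloor2p/m\rfloor$ and $\kappa=N/k$. Fix $M\ge5$ with $(1-4/M)(j+\beta)\ge j+\beta/2$, and use the ghost construction of Appendix B.

Suppose that an aligned $f$ with $k(f)\ge k$ has $R_\Phi(f)\ge(j+\beta)/k$. Each domain then contributes at least $(j+\beta)\kappa$ to $\Delta(f)$. Apply the argument for (9) to each domain separately. With conditional probability $1-O(1/N)$, each domain contributes at least $(j+\beta/2)\kappa$ to $\hat\Delta(f)$.

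Conditional on all drawn points, Theorem 1(iii) shows that a fixed restriction with this property is aligned with probability $O(\kappa^{-m(j+1)/2})$. There are $O(N^p)$ restrictions. The probability in question is therefore $O(N^{p-m(j+1)/2})$. Since $m(j+1)\ge2p+1$, this is $O(N^{-1/2})$.

**Proof of (ii)** Put $\kappa=N/k$ and $\ell=2\kappa/p$. Use $j$ blocks and $k-2j$ fixed groups as in Appendix E. Divide each block into $p$ parts of $\ell$ inputs, placed at positions $1/\ell,2/\ell,\dots,1$.

An input records its block $b$, its part $g$, its position $u$ and $T$ pairs of bits $(\sigma_c,\sigma_c')$. In the source sample, half of each block has all bits zero and half has all bits one. Augmentation replaces all bits by independent fair coins.

For $c\le T$ and $\theta\in[0,1]^p$, let $f_{c,\theta}$ output $(b,\sigma_c)$ if $u\le\theta_g$ and $(b,\sigma_c')$ otherwise. This class does not depend on $N$, and $\Pi(n)\le T(n+1)^p$. Every member has resolution $k$ and $R_\Phi=j/k$.

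Fix $c$, and let $Z$ count the aligned encoders with $\theta\in\{0,1/\ell,\dots,1\}^p$. Alignment requires $mj$ independent $\mathrm{Bin}(2\kappa,1/2)$ counts to equal $\kappa$. With $q$ as in Appendix E,
$$\mathbb EZ=(\ell+1)^pq^{mj}\ge c_1\ell^{\,p-mj/2}.$$

Two grid points $\theta,\theta'$ read different bits on $v=\ell\|\theta-\theta'\|_1$ inputs in each block and domain. Condition on all bits read by $\theta$. The $v$ other bits read by $\theta'$ are fresh, and every atom of $\mathrm{Bin}(v,1/2)$ is at most $(1+v)^{-1/2}$. Hence
$$\mathbb EZ^2\le\mathbb EZ\sum_{z\in\mathbb Z^p,\ \|z\|_\infty\le\ell}(1+\|z\|_1)^{-mj/2}\le C_1\ell^{\,p-mj/2}\,\mathbb EZ,$$
where the last step uses $mj<2p$. The positive constants $c_1,C_1$ depend only on $p,m,j$.

It follows that $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_1/C_1$. These events are independent for different $c$. Choosing $T$ with $(1-c_1/C_1)^T\le\delta$ completes the proof. ∎
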